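\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Fi}{\mathbf\Phi}
\newcommand{\Ps}{\mathbf\Psi}
\newcommand{\B}{\mathbf B}
\newcommand{\G}{\mathbf G}
\newcommand{\M}{\mathbf M}
\newcommand{\I}{\mathbf{Id}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\uu}{\mathbf u}
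\newcommand{\vv}{\mathbf v}
\newcommand{\ww}{\mathbf w}
\newcommand{\Z}{\mathbf Z}
\newcommand{\W}{\mathbf W}
\newcommand{\eps}{\varepsilon}
\newcommand*{\ip}[1]{\left\langle{#1}\right\rangle}
\newcommand*{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand*{\conj}[1]{\overline{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
\Large\textbf{The sharp restricted isometry threshold\\ for quaternion signals with random phases}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\noindent
\textbf{Keywords}: compressed sensing, quaternion, restricted isometry property, random phases.

\begin{abstract}
Minimization of the $\ell_1$-norm stably reconstructs all $s$-sparse quaternion signals when the restricted isometry constant $\delta_{2s}$ of the measurement matrix is below $1/\sqrt2$, and no larger bound works for all signals. We prove that stable reconstruction persists for
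$\delta_{2s}<(7+4\sqrt2)/17=0.7445\ldots$, outside an exponentially small set of phases. This holds for all large $s$, for every quaternion matrix, support and choice of moduli, in the noisy and noiseless cases, with no dependence on the size of the matrix. The new bound is optimal: above it there are matrices for which every signal with a given support fails to be reconstructed.
\end{abstract}

\section{Introduction}

E.~Cand\`es \cite{cRIP} proved that $\ell_1$-norm minimization reconstructs every $s$-sparse real signal if the measurement matrix has the \textit{restricted isometry property} (RIP) with $\delta_{2s}<\sqrt2-1$. A.~Bade\'nska and \L.~B{\l}aszczyk \cite[Theorem~4.1]{bb} carried this theorem over to quaternion signals and quaternion matrices. Under the same condition they bounded the error of the minimizer $\x^\#$ by
\begin{equation}\label{classical}
\norm{\x^\#-\x}_2\le\frac{C_0}{\sqrt s}\norm{\x-\x_s}_1+C_1\eta,
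\end{equation}
where $\x_s$ is a best $s$-sparse approximation of $\x$ and $\eta$ is the noise level. They conjectured that $\sqrt2-1$ is not optimal.

The best bound valid for all signals and all $s$ is known. T.~Cai and A.~Zhang \cite{cz} showed that $\delta_{2s}<1/\sqrt2$ suffices in the real case, and W.~Chen and Y.~Li \cite[Theorem~3.1]{cl} extended this to block sparse signals. A quaternion is a block of four real numbers, so their theorem gives \eqref{classical} for quaternion matrices with $\delta_{2s}<1/\sqrt2$. Examples of M.~Davies and R.~Gribonval \cite{dg} show that $1/\sqrt2$ cannot be increased.

These examples exhibit a bad signal, but they do not say how many signals are bad. A standard way to ask this question is to fix the support and the moduli of the coordinates and to draw their phases at random. J.~Tropp \cite{tropp} and, for multichannel signals, Y.~Eldar and H.~Rauhut \cite[Theorem~4.4]{er} analysed this model by a union bound over the $n$ columns of the matrix. For a fixed number of channels the resulting RIP conditions ask for a constant of order $1/\sqrt{\log n}$, so they do not reach the range beyond $1/\sqrt2$.

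In this article we find the exact threshold for quaternion signals with random phases. It equals
$$\delta_*=\frac{7+4\sqrt2}{17}=0.7445\ldots$$
If $\delta_{2s}\le\delta<\delta_*$ and $s\ge s_0(\delta)$, then the same convex program satisfies \eqref{classical}, unless the phases of the $s$ largest coordinates of $\x$ lie in a set of measure exponentially small in $s$ (Theorem~\ref{main}). Nothing else is assumed about the matrix. Consequently, \eqref{classical} holds with overwhelming probability for \emph{every} fixed signal once the columns are multiplied by random unit quaternions (Corollary~\ref{mask}). For $\delta>\delta_*$ the reconstruction can fail for all phases (Theorem~\ref{sharp}), and for $\delta>1/\sqrt2$ an exceptional set of exponentially small measure is unavoidable.

The proof tests the RIP on randomly sparsified vectors. This device goes back to B.~Maurey \cite{pisier} and plays the role of the convex decomposition in \cite{cz}. If reconstruction fails, the lower isometry bound forces many columns to be strongly correlated with the least squares dual vector of J.-J.~Fuchs \cite{fuchs}. The upper isometry bound limits the number of columns correlated with it at a slightly lower level. The two counts miss a contradiction by roughly a factor of two, and we recover this factor from the decay of the tail of a sum of random unit quaternions between the two levels. Estimates of this local type were studied on the discrete cube by L.~Devroye and G.~Lugosi \cite{dl}. Ours comes from integration by parts in $\R^4$, in the manner of C.~Stein \cite{stein}, and its constants rely on the dimension being four.

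Section~2 collects the facts about quaternions and proves the inequalities in one quaternion variable. Section~3 draws the consequences of the RIP. The reconstruction results for noisy and exact data are in Sections~4 and~5. Section~6 contains the examples showing optimality, and Section~7 lists what remains open.

\section{Algebra of quaternions and random phases}

We identify the quaternion algebra $\HH$ with $\R^4$, whose scalar product is $\re(\conj pq)$. Vectors are multiplied by scalars on the right, $\ip{\x,\y}=\sum_i\conj{y_i}x_i$, and $\norm{\x}_p$ is the $\ell_p$-norm of the sequence of moduli $|x_i|$. The conjugate transpose of a matrix $\Fi$ is $\Fi^*$. A Hermitian quaternion matrix has an orthonormal basis of eigenvectors with real eigenvalues \cite[Theorem~5.3.6]{rodman}, so inequalities between functions of one such matrix can be checked on its eigenvalues. We write $t_+=\max\{t,0\}$ and $t_+^2=(t_+)^2$.

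Let $\Sp=\{q\in\HH:|q|=1\}$. Elements $\sigma\in\Sp^s$ are called \textit{phases}, and $\Sp^s$ carries the uniform probability measure. This manifold has Ricci curvature $2$. By concentration of measure under positive curvature \cite[Section~2.3]{ledoux}, every function $\rho:\Sp^s\to\R$ that is $\Lambda$-Lipschitz for the Euclidean distance satisfies
\begin{equation}\label{conc}
\PP(\rho\ge\E\rho+t)\le e^{-t^2/\Lambda^2}\qquad(t\ge0).
\end{equation}

We will integrate by parts in the following form. Let $\tau>0$, let $f:\HH\to\HH$ be of class $C^1$, and let $D:\HH\to\R$ be convex with $\dv f\le4D/\tau$. If $p,q\in\HH$ and $\sigma$ is uniform on $\Sp$, then
\begin{equation}\label{stein}
\E\re\big(\conj{p\sigma}\,f(q+p\sigma)\big)\le\frac{|p|^2}{\tau}\,\E D(q+p\sigma).
\end{equation}
Indeed, $q+p\sigma$ is uniform on the sphere with centre $q$ and radius $|p|$. By the divergence theorem the left side is $|p|^2/4$ times the mean of $\dv f$ over the corresponding ball. The mean of a convex function over a ball does not exceed its mean over the boundary sphere.

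Throughout the article
$$c=1+\sqrt2,\qquad\kappa=4+2\sqrt2=\frac{1+\delta_*}{1-\delta_*}=6.828\ldots$$
These numbers satisfy $c^2=2c+1$, $\kappa=c^2+1$ and $\kappa^2=8c^2$. In this section $C$ denotes absolute constants. For $\tau>0$ and $0\le y\le z$ put
$$I(y,z)=\frac{(z-y)(z+y+7\sqrt\tau)}{35\tau}.$$
The first lemma is a pointwise form of the local tail estimate.

\begin{lemma}\label{tail}
Let $0<\tau\le5/4$, $0\le y\le z$ and $\kappa/8\le z\le4\kappa$. There exist a $C^1$ map $f:\HH\to\HH$ and a convex function $D:\HH\to[0,\infty)$ with $\dv f\le4D/\tau$ such that, for all $\xi\in\HH$ and $X=\kappa|\xi|$,
$$(X-z)_+^2-e^{-I(y,z)}(X-y)_+^2\le\re\big(\conj\xi f(\xi)\big)-D(\xi),$$
$$|f(\xi)|+|f(\xi)|^2+D(\xi)\le C(X-y)_+^2.$$
\end{lemma}

\begin{proof}
For $0\le x\le4$ write $r=|\xi|$ and $t=(r-x)_+$, and define
$$\psi_x(r)=\frac2{r^3}\int_0^ru^3\min\{(u-x)_+,13\}\,du,\qquad f_x(\xi)=\psi_x(r)\frac\xi r,\qquad f_x(0)=0.$$
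Then $f_x$ is of class $C^1$, $\dv f_x=\psi_x'+3\psi_x/r\le2t$, and $0\le\psi_x\le\min\{t^2,26t\}$. We claim that
\begin{equation}\label{hazard}
(2.7x+1.39\sqrt\tau)\,t^2\le3r\psi_x(r)+\tau t/2.
\end{equation}
For $0<t\le13$ integration gives
$$r\psi_x(r)=t^2\,\frac{4r^3+3r^2x+2rx^2+x^3}{10r^2}
=t^2\left(\frac{36x+13t}{40}+\frac{(r-2x)^2(3r+x)}{40r^2}\right).$$
Thus $3r\psi_x\ge2.7xt^2+0.975t^3$, and \eqref{hazard} follows from $0.975t^3+\tau t/2\ge1.39\sqrt\tau\,t^2$. For $t>13$ the quantity $r\psi_x$ is at least $13/t$ times the displayed expression. Hence $3r\psi_x\ge12.6t^2$, while $2.7x+1.39\sqrt\tau\le12.4$. This proves the claim.

For $y/\kappa\le x\le z/\kappa$ let $w(x)=e^{-I(\kappa x,z)}\le1$. We have
$$\frac{w'}w=\frac{\kappa(2\kappa x+7\sqrt\tau)}{35\tau}\le\frac{2.7x+1.39\sqrt\tau}\tau,$$
so \eqref{hazard} yields $\frac{d}{dx}(wt^2)\le w\,(3r\psi_x/\tau-3t/2)$. Integrating this and multiplying by $\kappa^2$, we obtain the first inequality of the lemma with
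$$f(\xi)=\frac{3\kappa^2}\tau\int_{y/\kappa}^{z/\kappa}w(x)f_x(\xi)\,dx,\qquad
D(\xi)=\frac{3\kappa^2}2\int_{y/\kappa}^{z/\kappa}w(x)(|\xi|-x)_+\,dx.$$
The function $D$ is convex, $\dv f\le4D/\tau$, and $D\le(X-y)_+^2$. Finally, $I(\kappa x,z)\ge z(z-\kappa x)/(35\tau)$ implies $\int w\le35\tau/(\kappa z)\le C\tau$. Therefore $|f|\le C\min\{(X-y)_+^2,(X-y)_+\}$.
\end{proof}

The two functions defined next will measure the contribution of a single column to the lower and to the upper isometry bound.

\begin{definition}\label{HF}
A pair $(l,\tau)$ is admissible if $l\ge1$, $\tau\ge0$ and $\kappa-l\ge4.68\tau$. For such a pair and $b\ge0$ put
$$k=\kappa-l,\quad d=l+4\tau,\quad L=\max\{l,2.7\},\quad
\beta=\beta(b)=b+\tfrac12\left(\tfrac\kappa4-b\right)_+,\quad a=k+\beta,$$
and, for $X\in\R$,
\begin{align*}
H(X)&=\frac{(X-a)_+^2}{4L}+\frac{(X-\kappa-\beta-7)_+^2}3,\\
F(X)&=\sup_{0\le q\le1/2,\ \varphi\ge0}q\left[\varphi X-b-\varphi^2(\kappa-d+2dq)\right].
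\end{align*}
Put also $y=b+\kappa-d$ if $b\le\kappa-d$, and $y=2\sqrt{b(\kappa-d)}$ otherwise.
\end{definition}

Note that $\tau\le5/4$, $\beta\ge\kappa/8$, $F\ge0$, and
\begin{equation}\label{ybounds}
0\le\kappa-d=k-4\tau\le y\le b+k-4\tau\le a.
\end{equation}

\begin{lemma}\label{numeric}
If $(l,\tau)$ is admissible, $\tau>0$ and $b\ge0$, then $I(y,a)\ge0.724+\log(d/L)$.
\end{lemma}

\begin{proof}
We have
$$(k+b)^2-y^2\ge8\tau(b+k-2\tau)\qquad\text{and}\qquad(k+b)^2-y^2\ge16b\tau.$$
The first inequality follows from \eqref{ybounds}. The second follows from the first if $b\le k-4\tau$, and from $(k+b)^2\ge4bk$ otherwise.

Let $\omega=\beta-b$. Then $0\le\omega\le\kappa/8$ and $b\ge\kappa/4-2\omega$, whence
$$a^2-(k+b)^2=\omega(2k+2b+\omega)\ge\omega(2k+\kappa/8),\qquad a-y\ge4\tau+\omega.$$
Combine the two initial inequalities with weights $1-\lambda$ and $\lambda$, where $0\le\lambda\le1$. Using $k\ge4.68\tau$ in the coefficient of $\omega$, we get
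\begin{align*}
35\tau I(y,a)\ge{}&2(1+\lambda)\kappa\tau+8(1-\lambda)\tau(k-2\tau)+28\tau^{3/2}\\
&+\omega\left[0.85+7\sqrt\tau-(6.64+16\lambda)\tau\right].
\end{align*}
Take $\lambda=1,\frac12,0$ for $\tau$ in $(0,\frac19]$, $(\frac19,\frac13]$, $(\frac13,\frac54]$, respectively. In each case the square bracket is concave in $\tau$ and is positive at $0$ and at the right endpoint. We may drop it, so
\begin{equation}\label{Ilower}
I(y,a)\ge0.39(1+\lambda)+\tfrac8{35}(1-\lambda)(k-2\tau)+0.8\sqrt\tau.
\end{equation}

If $\tau\le1/9$, then $\log(d/L)\le4\tau/2.7\le0.8\sqrt\tau$, and the lemma follows.

For larger $\tau$ we use $\log(\kappa/L)\le0.225k$. This holds at $k=0$ and $k=\kappa-2.7$, between these points by convexity, and for larger $k$ because $L$ is then constant. Since $\log(d/\kappa)\le-(k-4\tau)/\kappa$, we obtain $\log(d/L)\le0.079k+0.586\tau$. Subtracting this from \eqref{Ilower} and using $k\ge4.68\tau$ gives
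$$I(y,a)-\log(d/L)\ge\begin{cases}
0.585+0.8\sqrt\tau-0.652\tau,&1/9<\tau\le1/3,\\
0.39+0.8\sqrt\tau-0.347\tau,&1/3<\tau\le5/4.
\end{cases}$$
Both functions are concave. At the endpoints the first exceeds $0.77$ and $0.82$, and the second exceeds $0.73$ and $0.85$.
\end{proof}

\begin{lemma}\label{compare}
Let $(l,\tau)$ be admissible, $\tau>0$ and $0\le b\le7$. There exist a $C^1$ map $f:\HH\to\HH$ and a convex function $D:\HH\to[0,\infty)$ with $\dv f\le4D/\tau$ such that, for all $\xi\in\HH$ and $X=\kappa|\xi|$,
$$H(X)-F(X)\le\re\big(\conj\xi f(\xi)\big)-D(\xi),\qquad|f(\xi)|+|f(\xi)|^2+D(\xi)\le CF(X).$$
\end{lemma}

\begin{proof}
Here $\kappa-d>0$, and $y=b/\varphi+\varphi(\kappa-d)$ for $\varphi=\max\{1,\sqrt{b/(\kappa-d)}\}$. With this $\varphi$ and $q=q'/\varphi$ we get
\begin{equation}\label{Flower}
F(X)\ge\max_{0\le q'\le1/2}q'(X-y-2dq')=\frac{(X-y)_+^2-(X-y-2d)_+^2}{8d}.
\end{equation}
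It follows that
\begin{equation}\label{coercive}
(X-y)_+^2\le64\kappa F(X).
\end{equation}
This is immediate if $X\le y+2d$. Otherwise \eqref{Flower} gives $F\ge1/2$, and the choice $q=1/2$, $\varphi=X/(2\kappa)$ gives $X^2\le8\kappa F+4\kappa b\le64\kappa F$.

Let $z_1=\kappa+\beta+7$ and $z_2=y+2d$. By \eqref{ybounds}, $z_1-y\ge8+4\tau$ and $y+d\ge\kappa$. Moreover, $z_1\ge14.6$ and $d\ge1+4\tau\ge\max\{4.8\tau,4\sqrt\tau\}$. Hence
\begin{align*}
I(y,z_1)&\ge\frac1{35}\left(\frac{116.8}\tau+58.4+\frac{56}{\sqrt\tau}+28\sqrt\tau\right)\ge\frac{93.4+58.4+79.1}{35}>6.59,\\
I(y,z_2)&\ge\frac1{35}\left(\frac{4\kappa d}\tau+\frac{14d}{\sqrt\tau}\right)\ge\frac{19.2\kappa+56}{35}>5.34.
\end{align*}
Together with Lemma~\ref{numeric}, this shows that
\begin{equation}\label{budget}
8d\left(\frac{e^{-I(y,a)}}{4L}+\frac{e^{-I(y,z_1)}}3+\frac{e^{-I(y,z_2)}}{8d}\right)\le0.97+0.0251+0.0048<1.
\end{equation}
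By \eqref{Flower},
$$H(X)-F(X)\le\frac{(X-a)_+^2}{4L}+\frac{(X-z_1)_+^2}3+\frac{(X-z_2)_+^2}{8d}-\frac{(X-y)_+^2}{8d}.$$
The numbers $a,z_1,z_2$ lie in $[\kappa/8,4\kappa]$ and are at least $y$. Apply Lemma~\ref{tail} to each of them and add the results with weights $\frac1{4L},\frac13,\frac1{8d}$. The two assertions follow from \eqref{budget} and \eqref{coercive}.
\end{proof}

\section{Restricted Isometry Property}

A vector is $K$-sparse if at most $K$ of its coordinates are nonzero. We use the quaternion version \cite{bb} of the definition of E.~Cand\`es and T.~Tao \cite{ct}.

\begin{definition}
The restricted isometry constant $\delta_K$ of $\Fi\in\HH^{m\times n}$ is the least $\delta\ge0$ such that
$(1-\delta)\norm\z_2^2\le\norm{\Fi\z}_2^2\le(1+\delta)\norm\z_2^2$ for all $K$-sparse $\z\in\HH^n$.
\end{definition}

A \textit{sample} of $\z$ with probabilities $p_j$ is the random vector $\Z=(\theta_jz_j)_j$, where the $\theta_j\in\{0,1\}$ are independent and $\E\theta_j=p_j$. The diagonal entries of a Hermitian matrix $\mathbf A$ are real, so
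\begin{equation}\label{variance}
\E\ip{\mathbf A\Z,\Z}=\ip{\mathbf A\,\E\Z,\E\Z}+\sum_jA_{jj}\,p_j(1-p_j)|z_j|^2.
\end{equation}
A sample is sparse only on average, but this costs little.

\begin{lemma}\label{sampling}
Let $K\ge2$ and let $\mathbf A$ be Hermitian, with $A_{jj}\le\kappa$ for all $j$ and $\ip{\mathbf A\z,\z}\ge0$ for all $K$-sparse $\z$. Then every sample with $\sum_jp_j\le K$ satisfies
$$\E\ip{\mathbf A\Z,\Z}\ge-\frac\kappa{\sqrt K-1}\,\E\norm\Z_2^2.$$
\end{lemma}

\begin{proof}
Suppose that $\z$ has $N>K$ nonzero coordinates. Averaging the hypothesis over the restrictions of $\z$ to the $K$-element subsets of its support, we get
$$(K-1)\ip{\mathbf A\z,\z}+(N-K)\sum_jA_{jj}|z_j|^2\ge0.$$
Thus $\ip{\mathbf A\Z,\Z}\ge-\frac\kappa{K-1}(\sum_i\theta_i-K)_+\norm\Z_2^2$. Conditionally on $\theta_j=1$, the sum $\sum_i\theta_i$ has mean at most $K+1$ and variance at most $K$. The conditional mean of $(\sum_i\theta_i-K)_+$ is therefore at most $1+\sqrt K$. It remains to expand $\norm\Z_2^2=\sum_j\theta_j|z_j|^2$.
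\end{proof}

For the rest of this section we fix $0<\eps<1$ and a matrix $\Fi\in\HH^{m\times n}$ such that
\begin{equation}\label{normalized}
(1+\eps)\norm\z_2^2\le\norm{\Fi\z}_2^2\le(\kappa-\eps)\norm\z_2^2\qquad\text{for all $2s$-sparse }\z.
\end{equation}
Constants $C$ may now depend on $\eps$, and on nothing else. We assume that $s\ge s_0(\eps)$, where $s_0(\eps)$ will be increased finitely many times. In particular, $\kappa/(\sqrt s-1)\le\eps/2$.

Fix a set $S$ of $s$ indices. We write $\h\in\HH^n$ as $(\uu,\vv)$, where $\uu$ and $\vv$ consist of the coordinates in $S$ and in $S^c$. From now on $i$ runs over $S$ and $j$ over $S^c$. With $\Fi_S$ and $\Fi_{S^c}$ denoting the column submatrices, put
$$\G=\Fi_S^*\Fi_S,\qquad\B=\G^{-1}\Fi_S^*\Fi_{S^c},\qquad\Ps=\Fi_{S^c}-\Fi_S\B,\qquad\M=(\I-\G^{-1})^{-1}.$$
The eigenvalues of $\G$ lie in $(1,\kappa)$. Since $\Fi_S^*\Ps=0$,
\begin{equation}\label{pythagoras}
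\norm{\Fi\h}_2^2=\ip{\G(\uu+\B\vv),\uu+\B\vv}+\norm{\Ps\vv}_2^2.
\end{equation}
In particular, $\norm{\B\vv}_2\le\sqrt\kappa\norm\vv_2$ for $s$-sparse $\vv$.

As in \cite{cRIP,bb}, split an arbitrary $\vv$ into pieces $\vv^1,\vv^2,\ldots$ of $s$ coordinates each, in order of decreasing moduli. Then $\norm{\vv^{p+1}}_2\le\norm{\vv^p}_1/\sqrt s$, so $\sum_{p\ge2}\norm{\vv^p}_2\le\norm\vv_1/\sqrt s$. The triangle inequality and \eqref{normalized}, applied to $(\uu,\vv^1)$ and to the other pieces, give
\begin{equation}\label{shelling}
\norm{\B\vv}_2\le\sqrt\kappa\left(\norm\vv_2+\frac{\norm\vv_1}{\sqrt s}\right),\qquad
\norm\h_2\le\norm{\Fi\h}_2+(1+\sqrt\kappa)\frac{\norm\vv_1}{\sqrt s}.
\end{equation}

Let $\e_j$ be the standard basis vectors, and define
$$Q(\vv)=\norm{\Ps\vv}_2^2-\ip{\M\B\vv,\B\vv},\qquad l_j=Q(\e_j),\qquad\tau_j=\norm{\B\e_j}_2^2=\sum_i|B_{ij}|^2.$$

\begin{lemma}\label{columns}
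We have $Q(\vv)\ge(1+\eps)\norm\vv_2^2$ for all $s$-sparse $\vv$. Every pair $(l_j,\tau_j)$ is admissible, and $l_j+4\tau_j\le\norm{\Fi_{S^c}\e_j}_2^2\le\kappa-\eps$.
\end{lemma}

\begin{proof}
Completing the square in \eqref{pythagoras}, we find
\begin{align*}
\min_\uu\left(\norm{\Fi(\uu,\vv)}_2^2-\norm\uu_2^2\right)&=Q(\vv),\\
\max_\uu\left(\norm{\Fi(\uu,\vv)}_2^2-\kappa\norm\uu_2^2\right)&=\norm{\Ps\vv}_2^2+\ip{\M'\B\vv,\B\vv},
\end{align*}
where $\M'=(\G^{-1}-\kappa^{-1}\I)^{-1}$. The first identity and \eqref{normalized} give the bound on $Q$, and hence $l_j\ge1$. With $\g=\B\e_j$, the second gives $\kappa-l_j\ge\ip{(\M+\M')\g,\g}$. Also $\norm{\Fi_{S^c}\e_j}_2^2-l_j=\ip{(\G+\M)\g,\g}$. It remains to note that for $1<\lambda<\kappa$
$$\frac1{1-\lambda^{-1}}+\frac1{\lambda^{-1}-\kappa^{-1}}\ge\frac4{1-\kappa^{-1}}>4.68,\qquad
\lambda+\frac1{1-\lambda^{-1}}=\frac{\lambda^2}{\lambda-1}\ge4.$$
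\end{proof}

By Lemmas~\ref{sampling} and~\ref{columns}, samples of vectors in $\HH^{n-s}$ and in $\HH^n$ satisfy, respectively,
\begin{align}
\E Q(\Z)&\ge(1+\eps/2)\,\E\norm\Z_2^2&&\text{if the probabilities sum to at most }s,\label{samplelow}\\
\E\norm{\Fi\Z}_2^2&\le(\kappa-\eps/2)\,\E\norm\Z_2^2&&\text{if the probabilities sum to at most }2s.\label{sampleup}
\end{align}

For $\sigma\in\Sp^s$, indexed by $S$, put
$$\xi=\B^*\sigma,\qquad X_j=\kappa|\xi_j|,\qquad\mu=\frac1s\ip{\G^{-1}\sigma,\sigma}\in(0,1).$$
Given $b$, the objects attached to $(l_j,\tau_j)$ by Definition~\ref{HF} are denoted by $d_j$, $H_j$ and $F_j$. The next two lemmas bound $\sum_jH_j(X_j)$ from below and $\sum_jF_j(X_j)$ from above. In their proofs expectations refer to the sampling only.

\begin{lemma}\label{lower}
For all $\sigma\in\Sp^s$, $b\ge0$ and $\vv\in\HH^{n-s}$ with $\norm\vv_1\le s$,
$$\sum_jH_j(X_j)\ge\left(c^2\mu-\beta+\frac\eps2\right)s+(\kappa+2c)\big(\re\ip{\vv,\xi}-s\big)-C\norm{\Ps\vv}_2^2.$$
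\end{lemma}

\begin{proof}
Since $H_j\ge0$, we may restrict all sums to the support of $\vv$. Put
$$\nu_j=|v_j|,\qquad\hat v_j=v_j/\nu_j,\qquad r_j=\re(\conj{\xi_j}\hat v_j),\qquad p_j=\min\{\nu_j,1\}.$$
Let $t_j\ge0$ be numbers to be chosen later. Let $\Z$ and $\W$ be samples of $\big(\hat v_j(\nu_j/p_j+t_j)\big)_j$ and $(\hat v_jt_j)_j$ with probabilities $p_j$. If $\ww=\E\W$, then $\E\Z=\vv+\ww$. Also $\E\norm\Z_2^2\ge\norm\vv_1$. By \eqref{samplelow} and \eqref{variance},
\begin{equation}\label{low1}
\frac\eps2\norm\vv_1\le Q(\vv+\ww)+\sum_j\big(l_j(1-p_j)-1\big)\left(\frac{\nu_j^2}{p_j}+2t_j\nu_j+p_jt_j^2\right).
\end{equation}
For every $\uu$ we have $\ip{\M\uu,\uu}\ge2c\re\ip{\uu,\sigma}-c^2\ip{\M^{-1}\sigma,\sigma}$, and $\ip{\M^{-1}\sigma,\sigma}=(1-\mu)s$. Therefore
$$Q(\vv+\ww)\le\left(1+\frac\eps{2\kappa}\right)\norm{\Ps\ww}_2^2+C\norm{\Ps\vv}_2^2-2c\sum_jr_j(\nu_j+p_jt_j)+c^2(1-\mu)s.$$
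Next, $l_j\le\norm{\Ps\e_j}_2^2$ and $\norm{\Ps\W}_2\le\norm{\Fi_{S^c}\W}_2$. So \eqref{variance} and \eqref{sampleup} give
$$\left(1+\frac\eps{2\kappa}\right)\norm{\Ps\ww}_2^2+\sum_jl_jp_j(1-p_j)t_j^2\le\left(1+\frac\eps{2\kappa}\right)\E\norm{\Ps\W}_2^2\le\kappa\sum_jp_jt_j^2.$$
Insert both estimates into \eqref{low1}, and define
$$A_j=\big(l_j(1-p_j)-1\big)\left(\frac{\nu_j^2}{p_j}+2t_j\nu_j\right)+c^2p_jt_j^2-2cr_jp_jt_j+(\kappa r_j-\kappa-\beta+1)\nu_j.$$
Since $\sum_jr_j\nu_j=\re\ip{\vv,\xi}$, the result is
$$\sum_jA_j\ge(\kappa+2c)\re\ip{\vv,\xi}-\left(\kappa+\beta-1-\frac\eps2\right)\norm\vv_1-c^2(1-\mu)s-C\norm{\Ps\vv}_2^2.$$
As $\norm\vv_1\le s$ and $c^2=2c+1$, this is at least the right side of the asserted inequality. The function $H_j$ is nondecreasing and $\kappa r_j\le X_j$. It thus suffices to choose $t_j\ge0$ so that $A_j\le H_j(\kappa r_j)$. We drop the index $j$ and put $U=\kappa r-a$.

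\medskip
\textit{The case $\nu\le1$.} Here $p=\nu$ and
$$A=\nu\left[\left(1-\frac t{\sqrt2}\right)U-l(1+2t)\nu+c^2t^2-2t\left(\frac{ca}\kappa-l+1\right)\right].$$
If $l\ge2.7$, then $t=0$ gives $A\le U_+^2/(4L)$. If $l<2.7$, take $t=0.4(2.7-l)\le0.68$. From $a\ge9\kappa/8-l$ we get
$$\frac{ca}\kappa-l+1\ge3.71-1.36l\ge1.36(2.7-l)\ge\frac{c^2t}2,$$
so the last two terms in the bracket have a nonpositive sum. Furthermore,
$$l(1+2t)\ge l+2t=2.7-t/2\ge2.7(1-t/\sqrt2)^2.$$
Maximizing over $\nu$, we again obtain $A\le U_+^2/(4L)\le H(\kappa r)$.

\medskip
\textit{The case $\nu>1$.} Here $p=1$. With $Y=\kappa r-\kappa-\beta=U-l$ we have
$$A=\nu(Y+1-\nu)-2t(\nu+cr)+c^2t^2.$$
If $Y<0$, then $t=0$ gives $A\le0$. If $Y\ge0$, then $r\ge9/8+Y/7$. The choice $t=(\nu+cr)/c^2$, followed by maximization over $\nu$, gives
\begin{align*}
A&\le\nu(Y+1-\nu)-\left(\frac98+\frac Y7+\frac{2\nu}5\right)^2\\
&\le\frac{25}{116}\left(\frac{31Y}{35}+\frac1{10}\right)^2-\left(\frac98+\frac Y7\right)^2\le0.15Y^2-0.28Y-1.25.
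\end{align*}
The last polynomial is at most $(Y-1.7)_++(Y-7)_+^2/3$. On $[0,7]$ this follows by convexity from its values at $0$, $1.7$ and $7$. For $Y=7+u$ the difference is $\frac{11}{60}u^2-0.82u+1.16$, which has a negative discriminant. Finally, $(Y-1.7)_+\le(U-L)_+\le U_+^2/(4L)$. Hence $A\le H(\kappa r)$.
\end{proof}

\begin{lemma}\label{upper}
Let $R=s^{1/4}$. There exist $b\in[0,7]$ and a closed set $\mathcal A\subset\Sp^s$ with $\PP(\mathcal A)\ge\eps/168$ such that
$$\sum_jF_j(X_j)\le\left(c^2\mu-\beta+\frac\eps8\right)s\qquad\text{on the set}\quad\mathcal U=\{\sigma\in\Sp^s:\dist(\sigma,\mathcal A)\le2R\},$$
where $\dist$ is the Euclidean distance in $\HH^s$.
\end{lemma}

\begin{proof}
First fix $\sigma$. The vector $\ww=\Fi_S\G^{-1}\sigma$ satisfies $\Fi^*\ww=(\sigma,\xi)$ and $\norm\ww_2^2=\mu s$. Take $\varphi_j\ge0$ and $q_0,q_j\in[0,1/2]$ with
\begin{equation}\label{constraint}
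q_0s+\sum_jq_j\le s.
\end{equation}
Let $\Z$ be the sample which keeps the values $\sigma_i/2$ with probability $2q_0$ and the values $\varphi_j\xi_j/|\xi_j|$ with probabilities $2q_j$. If $\xi_j=0$, we read $\xi_j/|\xi_j|$ as $1$. Then
$$\norm{\Fi\,\E\Z}_2^2\ge\kappa\re\ip{\Fi\,\E\Z,\ww}-\frac{\kappa^2}4\norm\ww_2^2=\kappa q_0s+2\sum_jq_j\varphi_jX_j-2c^2\mu s.$$
By \eqref{variance}, Lemma~\ref{columns} and \eqref{sampleup},
$$\norm{\Fi\,\E\Z}_2^2+2\sum_jd_jq_j(1-2q_j)\varphi_j^2\le\frac{\kappa q_0s}2+2\left(\kappa-\frac\eps2\right)\sum_jq_j\varphi_j^2.$$
Consequently
$$\frac{\kappa q_0s}4+\sum_jq_j\left[\varphi_jX_j-\varphi_j^2\left(\kappa-\frac\eps2-d_j+2d_jq_j\right)\right]\le c^2\mu s.$$
The maximum of the $j$-th term over $\varphi_j$ is $q_jX_j^2/\big(4(\kappa-\eps/2-d_j+2d_jq_j)\big)$. This is a concave function of $q_j$, because $d_j\le\kappa-\eps$. Lagrange duality for the strictly feasible constraint \eqref{constraint} therefore provides $b'\ge0$ such that
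\begin{equation}\label{dual}
\sum_j\widetilde F_j(X_j;b')+\beta(b')s\le c^2\mu s.
\end{equation}
Here $\widetilde F_j(\,\cdot\,;b')$ is the supremum defining $F_j$, with $b'$ in place of $b$ and $\kappa-\eps/2$ in place of $\kappa$. We have used that $b'+\max_{q_0}q_0(\kappa/4-b')=\beta(b')$. In particular, $b'\le c^2<6$.

The multiplier $b'$ depends on $\sigma$, and we now remove this dependence. Put $\zeta=\eps/24$. For every integer multiple $b$ of $\zeta$ in $[\zeta,7]$ consider the closed set
$$\mathcal A_b=\Big\{\sigma:\ \sum_j\widetilde F_j(X_j;b-\zeta)\le\big(c^2\mu-\beta(b)+2\zeta\big)s\Big\}.$$
The function $\widetilde F_j$ is nonincreasing in its second argument, and $\beta$ is $1$-Lipschitz. So \eqref{dual} shows that $\sigma\in\mathcal A_b$ whenever $b'+\zeta\le b\le b'+2\zeta$. These at most $7/\zeta$ sets cover $\Sp^s$. We choose $b$ such that $\mathcal A=\mathcal A_b$ has probability at least $\zeta/7$.

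Let $\sigma\in\mathcal U$, and pick $\sigma'\in\mathcal A$ with $\norm{\sigma-\sigma'}_2\le2R$. Any $s$ columns of $\B$ form a matrix of norm at most $\sqrt\kappa$. Hence the $s$ largest coordinates of $\B^*(\sigma-\sigma')$ have $\ell_2$-norm at most $CR$, and every other coordinate has modulus at most $CR/\sqrt s$. Thus $X_j(\sigma)\le X_j(\sigma')+\alpha_j+\alpha$, where $\sum_j\alpha_j^2\le C\sqrt s$ and $\alpha^2\le C/\sqrt s$. Since
$$\varphi(\alpha_j+\alpha)\le\frac\eps2\varphi^2+\frac{\alpha_j^2+\alpha^2}\eps$$
and $\alpha^2/\eps\le\zeta$ for large $s$, we get
$$F_j(X_j(\sigma))\le\widetilde F_j(X_j(\sigma');b-\zeta)+\alpha_j^2/\eps.$$
Also $|\mu(\sigma)-\mu(\sigma')|\le4R/\sqrt s$. Summing over $j$, we obtain the bound $(c^2\mu(\sigma)-\beta+3\zeta)s$ for large $s$.
\end{proof}

We now combine the two bounds. The outcome is a robust null space inequality for most phases.

\begin{lemma}\label{key}
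There exists $K\ge1$, depending only on $\eps$, with the following property. Put $N(\h)=\norm\vv_1+K\sqrt s\norm{\Fi\h}_2$. The set $\Omega$ of those $\sigma\in\Sp^s$ for which
$$-\re\ip{\uu,\sigma}\le\left(1-\frac\eps{100}\right)N(\h)\qquad\text{for all }\h=(\uu,\vv)\in\HH^n$$
has probability at least $1-\exp(-\eps^2s/400^2)$.
\end{lemma}

\begin{proof}
By \eqref{shelling},
\begin{equation}\label{Nbound}
\norm\h_2\le4N(\h)/\sqrt s.
\end{equation}
Hence $\rho(\sigma)=\max\{-\re\ip{\uu,\sigma}:N(\h)\le1\}$ is finite and $(4/\sqrt s)$-Lipschitz. We will estimate $\E\rho$, where expectations now refer to $\sigma$.

Take $b,\mathcal A,\mathcal U$ from Lemma~\ref{upper}. Given $\sigma$, choose $\h$ with $N(\h)\le s$ and $-\re\ip{\uu,\sigma}=\rho s$. By \eqref{pythagoras}, both $\norm{\uu+\B\vv}_2$ and $\norm{\Ps\vv}_2$ are at most $\sqrt s/K$. In particular, $\re\ip{\vv,\xi}=\re\ip{\B\vv,\sigma}\ge\rho s-s/K$. Fix $K$ so that $(\kappa+2c)/K+C/K^2\le\eps/8$, with $C$ from Lemma~\ref{lower}. Since $\kappa+2c<12$, Lemmas~\ref{lower} and~\ref{upper} give
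\begin{equation}\label{difference}
\sum_j\big(H_j(X_j)-F_j(X_j)\big)\ge(\kappa+2c)\left(\rho-1+\frac\eps{48}\right)s\qquad\text{on }\mathcal U.
\end{equation}

If $\tau_j=0$, then $X_j=0$ and $H_j(X_j)=0\le F_j(X_j)$. For the other indices let $f_j,D_j$ be given by Lemma~\ref{compare}. Let $\mathbf f$ be the vector with coordinates $f_j(\xi_j)$, set to zero where $\tau_j=0$. Since $\xi_j=\sum_i\conj{B_{ij}}\sigma_i$ and $\tau_j=\sum_i|B_{ij}|^2$, the left side of \eqref{difference} is at most $\sum_iT_i$, where
$$T_i=\sum_{j:\,\tau_j>0}\left(\re\big(\conj{\sigma_i}B_{ij}f_j(\xi_j)\big)-\frac{|B_{ij}|^2}{\tau_j}D_j(\xi_j)\right).$$
By \eqref{stein} with $p=\conj{B_{ij}}$, the mean of $T_i$ over $\sigma_i$ is nonpositive when the other phases are fixed. On $\mathcal U$ we have $\sum_jF_j(X_j)\le Cs$. So Lemma~\ref{compare} and \eqref{shelling} yield
$$\sum_i|T_i|\le\sqrt s\norm{\B\mathbf f}_2+Cs\le\sqrt\kappa\left(\sqrt s\norm{\mathbf f}_2+\norm{\mathbf f}_1\right)+Cs\le Cs\qquad\text{on }\mathcal U.$$

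Define $\chi(\sigma)=(1-\dist(\sigma,\mathcal A)/R)_+$ on $\HH^s$. Let $\chi_i(\sigma)$ be the value of $\chi$ after $\sigma_i$ is replaced by $0$. The function $\chi_i$ is nonnegative and does not depend on $\sigma_i$, so $\E(\chi_iT_i)\le0$. On $\Sp^s$ both $\chi$ and $\chi_i$ vanish outside $\mathcal U$, and $|\chi-\chi_i|\le1/R$. Therefore
$$\E\Big(\chi\sum_iT_i\Big)\le\sum_i\E\big((\chi-\chi_i)T_i\big)\le\frac{Cs}R.$$
Together with \eqref{difference}, this gives $\E\big(\chi\cdot(\rho-1+\eps/48)\big)\le C/R$. By \eqref{conc}, applied to $\pm\rho$, we have $\E|\rho-\E\rho|\le C/\sqrt s$. Since $0\le\chi\le1$ and $\E\chi\ge\eps/168$, we conclude that
$$\E\rho\le1-\frac\eps{48}+\frac CR\le1-\frac\eps{50}$$
for large $s$. The lemma follows from \eqref{conc} with $t=\eps/100$ and $\Lambda=4/\sqrt s$.
\end{proof}

\section{Stable reconstruction from noisy data}

We observe $\y=\Fi\x+\e$, where $\x\in\HH^n$ and the noise $\e\in\HH^m$ satisfies $\norm\e_2\le\eta$. We say that $\x$ \textit{has phases $\sigma\in\Sp^s$ on $S$} if $x_i=\sigma_i|x_i|$ for all $i\in S$. The part of $\x$ outside $S$ is denoted by $\x_{S^c}$. When $S$ indexes the $s$ largest coordinates of $\x$, we have $\norm{\x_{S^c}}_1=\norm{\x-\x_s}_1$.

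The following theorem extends the error estimate of \cite[Theorem~4.1]{bb}, and the quaternion case of \cite[Theorem~3.1]{cl}, to $\delta_{2s}<\delta_*$ for most phases.

\begin{theorem}\label{main}
Let $0\le\delta<\delta_*=(7+4\sqrt2)/17$ and $\eps=\delta_*-\delta$. There exist $s_0$ and $C_1$, depending only on $\delta$, such that the following holds. Let $s\ge s_0$, let $\Fi\in\HH^{m\times n}$ satisfy $\delta_{2s}\le\delta$, and let $S\subset\{1,\ldots,n\}$ have $s$ elements. Then there is a closed set $\Omega=\Omega(\Fi,S)\subset\Sp^s$ with
$$\PP(\Omega)\ge1-\exp\left(-\eps^2s/400^2\right)$$
such that, for every $\x\in\HH^n$ with phases in $\Omega$ on $S$, every $\eta\ge0$ and every $\y=\Fi\x+\e$ with $\norm\e_2\le\eta$, each solution $\x^\#$ of
\begin{equation}\label{program}
\argmin_{\z\in\HH^n}\norm\z_1\quad\text{subject to}\quad\norm{\Fi\z-\y}_2\le\eta
\end{equation}
satisfies
\begin{equation}\label{mainineq}
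\norm{\x^\#-\x}_2\le\frac{C_0}{\sqrt s}\norm{\x_{S^c}}_1+C_1\eta,\qquad\text{where}\quad C_0=\frac{800}\eps.
\end{equation}
\end{theorem}

\begin{proof}
We have
$$(\kappa-\eps)(1-\delta)-(1+\eps)(1+\delta)=(\kappa+1)(\delta_*-\delta)-2\eps>0.$$
Hence \eqref{normalized} holds after we multiply $\Fi$, $\y$, $\e$ and $\eta$ by $\sqrt{(1+\eps)/(1-\delta)}$. This does not change the solutions of \eqref{program} and affects only the value of $C_1$. Take $K$, $N$ and $\Omega$ from Lemma~\ref{key}.

Let $\x$ have phases $\sigma\in\Omega$ on $S$, and put $\h=\x^\#-\x=(\uu,\vv)$. Both $\x$ and $\x^\#$ are feasible, so $\norm{\Fi\h}_2\le2\eta$. For $i\in S$ we have $|x_i+u_i|\ge|x_i|+\re(\conj{\sigma_i}u_i)$. Minimality of $\x^\#$ therefore gives
$$0\ge\norm{\x+\h}_1-\norm\x_1\ge\re\ip{\uu,\sigma}+\norm\vv_1-2\norm{\x_{S^c}}_1.$$
By Lemma~\ref{key},
$$N(\h)\le\left(1-\frac\eps{100}\right)N(\h)+2\norm{\x_{S^c}}_1+2K\sqrt s\,\eta,$$
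that is,
\begin{equation}\label{Nfinal}
N(\h)\le\frac{200}\eps\left(\norm{\x_{S^c}}_1+K\sqrt s\,\eta\right).
\end{equation}
Now \eqref{mainineq} follows from \eqref{Nbound}.
\end{proof}

The randomness can be moved from the signal to the matrix. Random column signs were used in a similar way by F.~Krahmer and R.~Ward \cite{kw} to construct Johnson--Lindenstrauss embeddings.

\begin{corollary}\label{mask}
Let $\delta$, $s$ and $\Fi$ be as in Theorem~\ref{main}. Let $\mathbf U$ be a diagonal matrix whose diagonal entries are independent and uniform on $\Sp$. For every fixed $\x\in\HH^n$, with probability at least $1-\exp(-\eps^2s/400^2)$, the reconstruction of $\x$ with the measurement matrix $\Fi\mathbf U$ satisfies \eqref{classical} for all $\eta\ge0$ and all noise vectors with $\norm\e_2\le\eta$.
\end{corollary}

\begin{proof}
Let $S$ index the $s$ largest coordinates of $\x$, and let $\x$ have phases $\sigma$ on $S$. Then $\mathbf U\x$ has phases $(U_{ii}\sigma_i)_{i\in S}$, which are uniform on $\Sp^s$. The substitution $\z\mapsto\mathbf U\z$ preserves the $\ell_1$- and $\ell_2$-norms, so we can apply Theorem~\ref{main} to $\mathbf U\x$.
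\end{proof}

\section{Stable reconstruction from exact data}

Without noise we also obtain an estimate in the $\ell_1$-norm, as in \cite[Corollary~5.1]{bb}.

\begin{corollary}\label{exact}
Let $\delta$, $s$, $\Fi$, $S$ and $\Omega$ be as in Theorem~\ref{main}, and let $\x$ have phases in $\Omega$ on $S$. Then each solution $\x^\#$ of
\begin{equation}\label{exactprogram}
\argmin_{\z\in\HH^n}\norm\z_1\quad\text{subject to}\quad\Fi\z=\Fi\x
\end{equation}
satisfies
$$\norm{\x^\#-\x}_1\le\frac54C_0\norm{\x_{S^c}}_1\qquad\text{and}\qquad\norm{\x^\#-\x}_2\le\frac{C_0}{\sqrt s}\norm{\x_{S^c}}_1.$$
If $\x$ vanishes outside $S$, it is the unique solution.
\end{corollary}

\begin{proof}
The second inequality is \eqref{mainineq} with $\eta=0$. For the first, \eqref{Nbound} gives $\norm\h_1\le\sqrt s\norm\h_2+\norm\vv_1\le5N(\h)$, and we apply \eqref{Nfinal}.
\end{proof}

\section{Optimality of the threshold}

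Above $\delta_*$ the set of good phases can be empty.

\begin{theorem}\label{sharp}
For every $\delta\in(\delta_*,1)$ and every $s\ge1$ there exist a quaternion matrix $\Fi$ with $\delta_{2s}\le\delta$ and a set $S$ of $s$ indices such that no vector $\x$ with support equal to $S$ solves \eqref{exactprogram}.
\end{theorem}

\begin{proof}
Let $\lambda>1$ and let $J>2s$ be an integer. By compactness there is a finite set $\mathcal N\subset\Sp^s$ such that for every $\sigma\in\Sp^s$ some $\omega\in\mathcal N$ satisfies $\re\ip{\omega,\sigma}>s/\lambda$. Let $\mathbf P$ be the orthogonal projection of $\HH^J$ onto the vectors whose coordinates sum to zero. For $\uu\in\HH^s$ and $\vv=(\vv_\omega)_{\omega\in\mathcal N}$, with $\vv_\omega\in\HH^J$, define the $\HH$-linear map
$$\Fi(\uu,\vv)=\Big(\uu+\mathbf p,\ \big(\sqrt2\,\mathbf P\vv_\omega\big)_{\omega\in\mathcal N}\Big),\qquad
\mathbf p=\frac\lambda s\sum_{\omega\in\mathcal N}\omega\sum_{j=1}^Jv_{\omega,j}.$$
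The set $S$ indexes the coordinates of $\uu$.

Let $\z=(\uu,\vv)$ be a $2s$-sparse unit vector, and suppose that $\uu$ has $\alpha s$ nonzero coordinates, where $0\le\alpha\le1$. Write $u=\norm\uu_2$ and $v=\norm\vv_2$. Each coordinate of $\mathbf p$ has modulus at most $\lambda\norm\vv_1/s\le\lambda v\sqrt{(2-\alpha)/s}$. The part of $\mathbf p$ on the support of $\uu$ thus has norm at most $\lambda v\sqrt{\alpha(2-\alpha)}\le\lambda v$. It follows that
\begin{align*}
(u-\lambda v)_+^2\le\norm{\uu+\mathbf p}_2^2&\le u^2+2\lambda uv\sqrt{\alpha(2-\alpha)}+(2-\alpha)\lambda^2v^2\\
&\le(3-\alpha)u^2+2\lambda^2v^2.
\end{align*}
By sparsity, $(1-2s/J)v^2\le\sum_\omega\norm{\mathbf P\vv_\omega}_2^2\le v^2$. Therefore
$$(u-\lambda v)_+^2+2(1-2s/J)v^2\le\norm{\Fi\z}_2^2\le4\lambda^2.$$
As $\lambda\to1$ and $J\to\infty$, the left side tends uniformly to $(u-v)_+^2+2v^2$. For $u\le v$ this is at least $1$. For $u\ge v$ it is at least $2-\sqrt2$, the least eigenvalue of $\left(\begin{smallmatrix}1&-1\\-1&3\end{smallmatrix}\right)$. Since
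$$\frac4{2-\sqrt2}=\kappa<\frac{1+\delta}{1-\delta},$$
we can fix $\lambda$ and $J$ so that a positive multiple of $\Fi$ has $\delta_{2s}\le\delta$.

Let $\x$ have support $S$ and phases $\sigma$, and choose $\omega\in\mathcal N$ with $\re\ip{\omega,\sigma}>s/\lambda$. Define $\h=(-\omega,\vv)$, where all coordinates of $\vv_\omega$ equal $s/(\lambda J)$ and the other blocks of $\vv$ vanish. Then $\Fi\h=0$. The right derivative of $\norm{\x+t\h}_1$ at $t=0$ equals $-\re\ip{\omega,\sigma}+s/\lambda<0$, so $\x$ is not a minimizer.
\end{proof}

For $1/\sqrt2<\delta<\delta_*$ the exponent in Theorem~\ref{main} has the right order in $s$. This can be read off from the examples of \cite{dg} and \cite[Theorem~2.2]{cz}. Put $\theta=\sqrt2-1$ and $J=\lfloor(1-\alpha)s/\theta\rfloor$, with $\alpha>0$ small. Let $\h$ consist of $s$ entries $-1$ followed by $J$ entries $\theta$, and let $\Fi=\I-\h\h^*/\norm\h_2^2$. For $2s$-sparse unit vectors $\z$,
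$$1-\frac{s+s\theta^2}{s+J\theta^2}\le\norm{\Fi\z}_2^2\le1.$$
The left side tends to $3-2\sqrt2$ as $s\to\infty$ and $\alpha\to0$. Hence, for a fixed $\alpha=\alpha(\delta)$ and all large $s$, a multiple of $\Fi$ has $\delta_{2s}\le\delta$. The derivative in the direction $\h$ shows that a signal with support $\{1,\ldots,s\}$ is not reconstructed if $\re\sigma_i>1-\alpha$ for all $i$. This event has probability $e^{-C(\delta)s}$.

By multiplying the columns of this matrix by unit quaternions, any prescribed phases can be made exceptional. So the set $\Omega$ has to depend on $\Fi$.

\section{Conclusions}

For quaternion matrices and large sparsity, a bound $\delta_{2s}\le\delta$ gives three kinds of guarantee. Below $1/\sqrt2$ all sparse signals are reconstructed, by \cite{cz,cl}. Between $1/\sqrt2$ and $(7+4\sqrt2)/17$ exceptions can occur, but on every support their phases form an exponentially small set, and the error estimate of \cite{bb} holds outside it with constants depending only on $\delta$. Above $(7+4\sqrt2)/17$ all signals with a given support can be lost.

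Three questions are not settled here:
\begin{itemize}
\item[--] whether the threshold is the same for real signs and complex phases, since Section~2 uses the dimension four;
\item[--] what happens at the endpoint $\delta=\delta_*$;
\item[--] how small $s_0$, $C_0$ and $C_1$ can be. The values given by the proof are large, and no attempt was made to optimize them.
\end{itemize}

\end{document}
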